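# On the Generic Failure of the Maximum Principle for Linear Parabolic Equations with Robin Boundary Control and a Fixed Final State

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequential Kuhn-Tucker theorem approximates the solution of a strongly convex problem by minimizers of its Lagrangian, even when no Lagrange multiplier exists. For a parabolic control problem with a fixed final state, one may hope to pass to the limit and recover the Pontryagin maximum principle, with an adjoint state that blows up at the final time. We show that for boundary control this is generically impossible. We consider a linear parabolic equation in a bounded Lipschitz domain of any dimension, controlled through a Robin or Neumann condition on a smooth part $\Gamma$ of the boundary. The leading coefficients are symmetric and Lipschitz in time, and the leading and first-order coefficients are smooth near $\Gamma$. The control takes values in an arbitrary bounded closed convex subset of $L_2(\Gamma)$ with more than one point. We prove that a generic admissible control, in the sense of Baire category for the weak topology, is determined among admissible controls by the final state, even if the initial state is unknown. Such a control satisfies no nondegenerate maximum principle on any time interval. For time-independent data, neither does the time-optimal control to a generic reachable target. The proof rests on exact adjoint states whose boundary values, after division by a positive function of time, approximate any given function.

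**Keywords:** Pontryagin Maximum Principle; Sequential Kuhn-Tucker Theorem; Boundary Control; Time-Optimal Control; Final Observation; Carleman Estimate; Baire Category

## 1. Introduction

We consider the problem with a fixed final state

$$
(P)\qquad \|v\|^2_{L_2(\Omega)}+\|w\|^2_{L_2(\Gamma\times(0,T))}\to\min,\quad z[v,w](T)=h,\quad v\in D_0,\quad w(t)\in U .
$$

Here $\Gamma$ is a part of $\partial\Omega$, the sets $D_0\subset L_2(\Omega)$ and $U\subset L_2(\Gamma)$ are nonempty, bounded, closed and convex, and $z=z[v,w]$ is the solution of

$$
\begin{aligned}
z_t-\partial_{x_i}\big(a_{ij}z_{x_j}\big)+b_iz_{x_i}+cz&=f &&\text{in }\Omega\times(0,T),\\
\partial z/\partial N+\sigma z&=\chi_\Gamma w&&\text{on }\partial\Omega\times(0,T)
\end{aligned}
\tag{1}
$$

with $z(0)=v$. The symbol $\partial/\partial N$ denotes the conormal derivative. This is the final observation problem of Sumin [1, Section 5.2], with the distributed source $f$ regarded as known. We also consider the time-optimal problem, in which $v$ is fixed and $h$ is to be reached as early as possible. Its study goes back to Egorov [2].

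For both problems the Pontryagin maximum principle would assert that the optimal control satisfies

$$
\langle\psi(t),w(t)\rangle_\Gamma-\nu|w(t)|_\Gamma^2=\max_{u\in U}\big\{\langle\psi(t),u\rangle_\Gamma-\nu|u|_\Gamma^2\big\}\quad\text{for a.e. }t.
\tag{2}
$$

The scalar product and norm are those of $L_2(\Gamma)$, the function $\psi$ solves the adjoint equation, $\nu\ge0$, and the pair $(\nu,\psi)$ is nontrivial. In the time-optimal problem $\nu=0$.

Two facts about this principle are known. The first is that its classical form, with $\psi(T)\in L_2(\Omega)$, may fail when the target is a point of an infinite-dimensional space [1,3]. The usual sufficient condition, finite codimensionality, does not hold for the heat equation [4]. Sumin [1,5] therefore replaces the multiplier by a sequence of multipliers. He shows that the corresponding minimizers of the Lagrangian converge to the solution, stably with respect to errors in the data.

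The second fact is that the classical form can often be repaired. One allows $\psi(t)$ to blow up as $t\to T$, or asks for (2) only on subintervals. These forms are studied in the books [3,6]. Fattorini [3] found time-optimal controls that escape the generalized principle, which he calls hypersingular, using translation semigroups. For boundary control of the heat equation, Schmidt [7] obtained the bang-bang property by a separation argument when the target satisfies a slackness condition. Later proofs of that property use controllability from measurable sets and produce no multiplier [8,9]. Christof [10] constructed an optimal boundary control with infinitely many switchings for a tracking problem. It satisfies the maximum principle, and its switchings accumulate only at $T$. To our knowledge, it has not been decided whether some form of (2) holds for boundary control with an arbitrary reachable target.

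The following example suggests that the answer is negative.

**Example 1.1.** *Consider the rod*

$$
z_t=z_{xx},\quad z_x(0,t)=0,\quad z_x(1,t)=w(t),\quad z(x,0)=0,\quad |w(t)|\le1 .
$$

The adjoint states $e^{\pi^2j^2t}\cos\pi jx$ have the values $\pm e^{\pi^2j^2t}$ at $x=1$. By the Müntz theorem these exponentials are incomplete in $L_2(0,T)$, so the linear map $w\mapsto z(T)$ is not injective. On the other hand, they form a Chebyshev system. Hence every step function with values $\pm1$ is the sign of one of their linear combinations, and so it is the only *admissible* control with its final state. Such step functions are weakly dense among all admissible controls.

The example depends on counting zeros of a function of one variable. We show that the phenomenon occurs in every dimension and for time-dependent, non-self-adjoint equations. Under conditions 1)–3) of Section 2 (Lipschitz dependence of the symmetric matrix $a_{ij}$ on time, smoothness near $\Gamma$, and $U$ not a single point), there is a weakly dense $G_\delta$ set of admissible controls with two properties.

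- Each of them is determined among admissible controls by its final state, whatever the initial state. It is therefore optimal for that final state under any cost.
- Each of them satisfies (2) on a time interval only if $\nu=0$ and the maximized expression does not depend on $u$.

In particular, for the heat equation with zero initial state and the constraint $|w|\le1$, a generic control is time-optimal and takes both values $\pm1$ in every open subset of $\Gamma\times(0,T)$. For a generic target the sequential theorem of [1] recovers the solution of $(P)$, but no normalization of its multipliers has a nondegenerate limit. Genericity is always meant in the sense of Baire. We make no claim about distributed controls, Dirichlet controls, or particular targets such as $h=0$.

The main step is the construction of adjoint states that oscillate in a thin layer along $\Gamma$ and have prescribed boundary values, up to a factor depending on time and a small error. The weighted estimate we use is of the type introduced by Lions and Malgrange [11]. Correcting an approximate solution by means of a weighted estimate is the scheme of complex geometrical optics [12]. The use of Baire category to obtain bang-bang controls goes back to Cellina [13].

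Four sections follow. Section 2 states the assumptions. Section 3 constructs the adjoint states. Section 4 proves the main theorem, for a general constraint and then for the pointwise one. Section 5 applies it to time-optimal control and to the inverse problem of final observation.

## 2. Problem Statement

Let $\Omega\subset R^n$, $n\ge1$, be a bounded Lipschitz domain. Put $S=\partial\Omega$, $Q_T=\Omega\times(0,T)$, $S_T=S\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. The following conditions are assumed throughout.

1) We have $a_{ij},b_i,c\in L_\infty(Q_T)$, $\sigma\in L_\infty(S_T)$ and $f\in L_2(Q_T)$. The matrix $(a_{ij})$ is symmetric, uniformly positive definite, and Lipschitz in $t$ uniformly in $x$.

2) The set $\Gamma$ is a nonempty relatively open part of $S$ of class $C^\infty$. For some open neighbourhood $O$ of $\Gamma$, the functions $a_{ij},b_i$ are of class $C^\infty$ on $(O\cap\overline\Omega)\times[0,T]$.

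3) The set $U\subset L_2(\Gamma)$ is bounded, closed and convex, and has more than one point.

Condition 3) covers pointwise bounds, balls of $L_2(\Gamma)$, and bounded controls acting through finitely many fixed profiles. The set of admissible controls

$$
D=\{w\in L_2(\Gamma_T):\ w(t)\in U\text{ for a.e. }t\}
$$

always carries the weak topology, in which it is compact and metrizable.

Let $H=L_2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $V=H^1(\Omega)\subset H\subset V^*$. Define $\mathcal A(t),\mathcal B(t):V\to V^*$ by

$$
\langle\mathcal Ay,\eta\rangle=\int_\Omega a_{ij}y_{x_j}\eta_{x_i},\qquad
\langle\mathcal By,\eta\rangle=\int_\Omega(b_iy_{x_i}+cy)\eta+\int_S\sigma y\eta .
$$

For an interval $I=(t_1,t_2)\subset(0,T)$ put $W(I)=\{y\in L_2(I;V):y'\in L_2(I;V^*)\}$. A *solution on $I$ with input $w$* is a function $z\in W(I)$ such that

$$
\langle z'+\mathcal Az+\mathcal Bz,\eta\rangle=(f,\eta)+\langle w,\eta\rangle_\Gamma\quad\text{for all }\eta\in V\text{ and a.e. }t\in I.
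$$

An *adjoint state* is a function $\psi\in W(I)$ with $-\psi'+\mathcal A\psi+\mathcal B^*\psi=0$.

We use the following standard facts. The trace inequality

$$
\|\eta\|^2_{L_2(S)}\le C\|\eta\|\,\|\eta\|_V
\tag{3}
$$

holds, so $\mathcal A+\mathcal B$ satisfies Gårding's inequality. Hence the initial value problem for $z$ and the final value problem for $\psi$ are well posed in $W(I)\subset C(\overline I;H)$ [14, Chapter III]. In particular, adjoint states satisfy

$$
\|\psi(\tau)\|\le C\|\psi(t)\|,\qquad\tau\le t .
\tag{4}
$$

If $y$ is a solution with $f=0$ and input $w$, and $\psi$ is an adjoint state, then

$$
(y(t_2),\psi(t_2))-(y(t_1),\psi(t_1))=\int_{t_1}^{t_2}\langle\psi,w\rangle_\Gamma\,dt .
\tag{5}
$$

The embedding $W(I)\subset L_2(\Omega\times I)$ is compact by the Aubin-Lions lemma. By (3), the trace operator $W(I)\to L_2(S\times I)$ is compact too.

We say that $w\in D$ *satisfies the maximum condition on $I$ with the pair* $(\nu,\psi)$ if $\nu\ge0$, $\psi\in W(I)$, and (2) holds for a.e. $t\in I$. The pair is *degenerate* if $\nu=0$ and the function $u\mapsto\langle\psi(t),u\rangle_\Gamma$ is constant on $U$ for a.e. $t\in I$. With a degenerate pair, (2) holds for every admissible control and carries no information.

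This definition imposes no equation on $\psi$, and $I$ may be arbitrarily short. It thus includes adjoint states with any behaviour as $t\to T$, adjoint states that depend on the subinterval, and adjoint equations with a source in $L_2$.

## 3. Boundary Layer Solutions of the Adjoint Equation

This section shows that the boundary values of an adjoint state can be prescribed approximately, up to a positive factor depending only on time.

### 3.1. The Weighted Estimate

Fix $L\ge1$. For a large parameter $s$ put

$$
K(t)=\exp(se^{Lt}),\qquad\gamma=K'/K=L\ln K,\qquad\Lambda=K^2,\qquad M(t)=\exp\int_0^t\Lambda(\tau)\,d\tau .
$$

Since $K\ge e^s$, for large $s$ we have

$$
1\le s\le\gamma(t),\qquad\gamma(t)^4\le K(t),\qquad t\in[0,T].
\tag{6}
$$

In this section constants $C$ do not depend on $s$ or $t$.

On $V$ we use the norm $\|\eta\|_t^2=\langle\mathcal A(t)\eta,\eta\rangle+\Lambda(t)\|\eta\|^2$. Its dual norm is given by

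$$
\|F\|_{*,t}^2=\langle F,G(t)F\rangle,\qquad G=(\mathcal A+\Lambda)^{-1}:V^*\to V .
$$

The mutually dual norms on $L_2(0,T;V)$ and $L_2(0,T;V^*)$ are

$$
[\eta]^2=\int_0^TK^{-1}\|\eta\|_t^2\,dt,\qquad[F]_*^2=\int_0^TK\|F\|_{*,t}^2\,dt .
$$

We have $\|\eta\|\le K^{-1}\|\eta\|_t$ and $\|\eta\|_V\le C\|\eta\|_t$. By (3), $\|\eta\|^2_{L_2(S)}\le CK^{-1}\|\eta\|_t^2$. Consequently

$$
\|\eta\|_{L_2(S_T)}+\|K^{1/2}\eta\|_{L_2(Q_T)}\le C[\eta],
\tag{7}
$$

$$
\|\mathcal B\eta\|_{*,t}\le CK^{-1}\|\eta\|_t,\qquad\|F\|_{*,t}\le K^{-1}\|F\|\quad(F\in H).
\tag{8}
$$

Define

$$
P\eta=\eta'+(\mathcal A+\mathcal B-\Lambda)\eta,\qquad\text{so that}\qquad P(My)=M(y'+\mathcal Ay+\mathcal By).
\tag{9}
$$

**Lemma 3.1.** *For all large $s$ and all $\eta\in W(0,T)$ with $\eta(0)=\eta(T)=0$,*

$$
s[\eta]^2\le36\,[P\eta]_*^2 .
\tag{10}
$$

**Proof.** By density we may take $\eta\in C_0^\infty((0,T);V)$. Put $P_0\eta=\eta'+(\mathcal A-\Lambda)\eta$. Since $G(\mathcal A-\Lambda)\eta=\eta-2\Lambda G\eta$, expanding the square gives

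$$
\|P_0\eta\|_{*,t}^2\ge\|(\mathcal A-\Lambda)\eta\|_{*,t}^2+2(\eta',\eta-2\Lambda G\eta).
$$

By condition 1), $\mathcal A$ and $G$ are Lipschitz in $t$ and strongly differentiable for a.e. $t$, with

$$
|\langle\mathcal A'y,y\rangle|\le C_0\langle\mathcal Ay,y\rangle,\qquad G'=-G(\mathcal A'+\Lambda')G .
$$

Hence $(\Lambda G)'=G(\Lambda'\mathcal A-\Lambda\mathcal A')G$, where $\Lambda'=2\gamma\Lambda$. The operator $G$ is symmetric, so

$$
2(\eta',\eta-2\Lambda G\eta)=\frac d{dt}\big\{\|\eta\|^2-2\Lambda(\eta,G\eta)\big\}+2(\eta,(\Lambda G)'\eta).
$$

For $s\ge C_0$ the last term is at least $2\gamma\Lambda\langle\mathcal AG\eta,G\eta\rangle$. Integration yields

$$
\int_0^T\|P_0\eta\|_{*,t}^2\,dt\ge\int_0^T\Big(\|(\mathcal A-\Lambda)\eta\|_{*,t}^2+2\gamma\Lambda\langle\mathcal AG\eta,G\eta\rangle\Big)dt .
$$

For fixed $t$, apply the spectral theorem to the nonnegative self-adjoint operator in $H$ defined by $\mathcal A(t)$. Let $\kappa$ be the spectral variable and $\xi=\kappa/\Lambda$. The integrand on the right is the quadratic form of the function

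$$
(\kappa+\Lambda)\left\{\frac{(\xi-1)^2}{(\xi+1)^2}+\frac{2\gamma}\Lambda\,\frac\xi{(\xi+1)^3}\right\}.
$$

If $\xi\notin[1/2,2]$, the first term in braces is at least $1/9$. If $\xi\in[1/2,2]$, the second is at least $4\gamma/(27\Lambda)$. As $\gamma\le\Lambda$, their sum is always at least $\gamma/(9\Lambda)$. Thus

$$
\int_0^T\gamma K^{-2}\|\eta\|_t^2\,dt\le9\int_0^T\|P_0\eta\|_{*,t}^2\,dt .
$$

Apply this inequality to $K^{1/2}\eta$. We have

$$
P_0(K^{1/2}\eta)=K^{1/2}\big(P\eta-\mathcal B\eta+\tfrac12\gamma\eta\big),
$$

and $\|\mathcal B\eta-\frac12\gamma\eta\|_{*,t}\le CK^{-1}\|\eta\|_t$ by (6) and (8). Since $\gamma\ge s$, we obtain $s[\eta]^2\le18[P\eta]_*^2+C[\eta]^2$. For $s\ge2C$ this gives (10). ∎

The estimate implies backward uniqueness. We include the argument because $\sigma$ is only bounded and measurable.

**Lemma 3.2.** *If $y\in W(t_1,T)$, $y'+\mathcal Ay+\mathcal By=0$ and $y(T)=0$, then $y=0$.*

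**Proof.** Let $t_1<\tau<T$. Take a smooth function $\theta$ that vanishes for $t\le t_1$ and equals $1$ for $t\ge\tau$. By (9), $P(M\theta y)=M\theta'y$. Since $M$ increases and $K\ge1$, estimates (8) and (10) give

$$
sM(\tau)^2\int_\tau^T\|y\|^2dt\le36M(\tau)^2\int_{t_1}^\tau\theta'^2\|y\|^2dt .
$$

Cancel $M(\tau)^2$, let $s\to\infty$, and then let $\tau\to t_1$. ∎

### 3.2. The Approximate Solution

Let $g\in C_0^\infty(\Gamma_T)$. Choose an open set $\Gamma_0$, relatively compact in $\Gamma$, with $\operatorname{supp}g\subset\Gamma_0\times(0,T)$.

For each $t$ we use boundary normal coordinates $(x',d)$ of the Riemannian metric $(a_{ij}(\cdot,t))^{-1}$. The point $(x',d)$ is reached by following the inward normal geodesic from $x'\in\Gamma_0$ for the length $d$. By condition 2) and compactness, there is $d_0>0$ such that these coordinates identify $\Gamma_0\times[0,3d_0)$ with a relatively open subset of $O\cap(\Omega\cup\Gamma)$, smoothly in $t\in[0,T]$. In this region the function $d=d(x,t)$ satisfies

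$$
a_{ij}d_{x_i}d_{x_j}=1,\qquad X:=a_{ij}d_{x_i}\partial_{x_j}=\partial/\partial d .
\tag{11}
$$

Time derivatives below are taken at fixed $x$. Put

$$
q=d_t+\partial_{x_i}(a_{ij}d_{x_j})+b_id_{x_i},\qquad
\beta(x',d,t)=g(x',t)\exp\Big(-\frac12\int_0^dq(x',\rho,t)\,d\rho\Big).
$$

Then $2X\beta+q\beta=0$. Take a smooth function $\zeta$ with $\zeta(d)=1$ for $d\le d_0$ and $\zeta(d)=0$ for $d\ge2d_0$. Fix $L=\max\{1,4/d_0^2\}$ in the definition of $K$, and set

$$
\alpha=\beta\,\zeta(d)\,e^{-\gamma d^2/4},\qquad\varphi_0=\alpha\cos(Kd).
$$

Extended by zero, $\varphi_0$ is smooth on $\overline{Q_T}$. It equals $g$ on $\Gamma_T$. Since $|\varphi_0|\le Ce^{-sd^2/4}$ on its support, it tends to zero in $L_2(Q_T)$ as $s\to\infty$.

Write $\mathcal L\varphi=-\varphi_t-\partial_{x_i}(a_{ij}\varphi_{x_j})-\partial_{x_i}(b_i\varphi)+c\varphi$, and let $(n_i)$ be the outer unit normal. For $\eta\in C_0^\infty((0,T);V)$, integration by parts gives

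$$
\int_0^T\langle P\eta,\varphi_0\rangle\,dt=\int_{Q_T}\eta\,(\mathcal L-K^2)\varphi_0+\int_{\Gamma_T}\eta\Big(\frac{\partial\varphi_0}{\partial N}+(\sigma+b_in_i)\varphi_0\Big).
\tag{12}
$$

The derivative of $e^{-\gamma d^2/4}\cos(Kd)$ with respect to $d$ vanishes at $d=0$. So $\partial\varphi_0/\partial N=\partial\beta/\partial N$ on $\Gamma_T$, and the last bracket in (12) is bounded uniformly in $s$.

In the interior the terms of order $K^2$ cancel by (11). Using $K'=\gamma K$, we find

$$
(\mathcal L-K^2)\varphi_0=K\sin(Kd)\,\big\{2X\alpha+(\gamma d+q)\alpha\big\}+\cos(Kd)\,\mathcal L\alpha .
$$

By the choice of $\beta$ and of the Gaussian factor, the expression in braces equals $2\beta\zeta'(d)e^{-\gamma d^2/4}$. Where $\zeta'\ne0$ we have $d\ge d_0$, and therefore

$$
e^{-\gamma d^2/4}\le K^{-Ld_0^2/4}\le K^{-1}.
$$

This is the reason for the equation $K'=LK\ln K$. It makes the layer thin enough to be cut off, and its solutions do not blow up in finite time.

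Finally, $|\mathcal L\alpha|\le C\gamma^2$, because $\gamma'=L\gamma$. By (6) we get $|(\mathcal L-K^2)\varphi_0|\le CK^{1/2}$. Now (7) and (12) yield

$$
\Big|\int_0^T\langle P\eta,\varphi_0\rangle\,dt\Big|\le C[\eta].
\tag{13}
$$

### 3.3. The Exact Solution

Consider the subspace $\{P\eta:\eta\in C_0^\infty((0,T);V)\}$ of $L_2(0,T;V^*)$ with the norm $[\cdot]_*$. By (10) and (13), the functional $F\mapsto-\int_0^T\langle F,\varphi_0\rangle dt$ has norm at most $Cs^{-1/2}$ on this subspace. The Hahn-Banach theorem gives $r\in L_2(0,T;V)$ such that

$$
[r]\le Cs^{-1/2},\qquad\int_0^T\langle P\eta,\varphi_0+r\rangle\,dt=0\quad\text{for all }\eta\in C_0^\infty((0,T);V).
$$

Put $\psi=M(\varphi_0+r)$. Taking $\eta=My$ and using (9), we obtain

$$
\int_0^T\langle y'+\mathcal Ay+\mathcal By,\psi\rangle\,dt=0\quad\text{for all }y\in C_0^\infty((0,T);V).
$$

Hence $\psi'=\mathcal A\psi+\mathcal B^*\psi\in L_2(0,T;V^*)$, and $\psi$ is an adjoint state in $W(0,T)$. By (7), $r$ tends to zero in $L_2(S_T)$ and in $L_2(Q_T)$ as $s\to\infty$. Since $C_0^\infty(\Gamma_T)$ is dense in $L_2(\Gamma_T)$, we have proved the following theorem.

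**Theorem 3.1.** *Let conditions 1) and 2) hold. For every $g\in L_2(\Gamma_T)$ and $\varepsilon>0$ there are an adjoint state $\psi\in W(0,T)$ and a smooth positive increasing function $M$ on $[0,T]$ such that*

$$
\|\psi/M-g\|_{L_2(\Gamma_T)}+\|\psi/M\|_{L_2(Q_T)}<\varepsilon .
$$

## 4. The Generic Failure of the Maximum Principle

A positive factor $M(t)$ does not change the maximizers of $\langle\psi(t),\cdot\rangle_\Gamma$ on $U$. This section combines that observation with Theorem 3.1 and a category argument.

### 4.1. Exposed Controls

For $w_1,w_2\in D$ and a measurable set $E\subset(0,T)$, the spliced control $\chi_Ew_1+(1-\chi_E)w_2$ belongs to $D$. Suppose that $\bar w$ maximizes $\int_0^T\langle g,\cdot\rangle_\Gamma dt$ on $D$, where $g\in L_2(\Gamma_T)$. Comparison with spliced controls shows that, for every $w\in D$,

$$
\langle g(t),\bar w(t)-w(t)\rangle_\Gamma\ge0\quad\text{for a.e. }t.
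\tag{14}
$$

If $\bar w$ is the only maximizer, it is said to be *exposed* by $g$. In that case the same comparison gives

$$
\int_E\langle g,\bar w-w\rangle_\Gamma\,dt=0\ \Longrightarrow\ w=\bar w\ \text{ a.e. on }E.
\tag{15}
$$

We shall use the sets $E_k=\{t\in(0,T):\sin kt>0\}$, whose indicators converge weakly-star to $1/2$.

**Lemma 4.1.** *The exposed controls are dense in $D$.*

**Proof.** Let $g_1,g_2$ expose $w_1,w_2$. By (14) and (15), the function $\chi_{E_k}g_1+(1-\chi_{E_k})g_2$ exposes $\chi_{E_k}w_1+(1-\chi_{E_k})w_2$. These controls converge weakly to $(w_1+w_2)/2$. So the weak closure of the set of exposed controls is convex. A weakly compact convex subset of a Hilbert space is the closed convex hull of its exposed points [15]. Hence this closure is $D$. ∎

### 4.2. The Case of a General Constraint

**Theorem 4.1.** *Let conditions 1)–3) hold. There is a dense $G_\delta$ set $D^*\subset D$ such that every $w\in D^*$ has the following properties.*

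*(a) Let $z$ and $\tilde z$ be solutions on an interval $(t_1,t_2)\subset(0,T)$, with inputs $w$ and $\tilde w\in D$ and arbitrary states at $t_1$. If $z(t_2)=\tilde z(t_2)$, then $\tilde w=w$ a.e. on $(t_1,t_2)$ and $\tilde z=z$ on $[t_1,t_2]$.*

*(b) If $w$ satisfies the maximum condition on some interval with a pair $(\nu,\psi)$, then this pair is degenerate.*

*(c) Every sequence in $D$ that converges to $w$ weakly converges to it in the norm of $L_2(\Gamma_T)$.*

**Proof.** We remove from $D$ countably many closed nowhere dense sets.

*Step 1: controls not determined by the final state.* Let $(e_i)$ be an orthonormal basis of $L_2(\Gamma_T)$, and put $p(w)=\sum_{i\ge1}2^{-i}|\int_{\Gamma_T}we_i|$. This is a norm, and it is weakly continuous on bounded sets.

Fix a rational $\tau\in(0,T)$ and an integer $m\ge1$. Let $F_{\tau,m}$ be the set of $w\in D$ for which there are $\tilde w\in D$ and a solution $y$ on $(\tau,T)$, with $f=0$ and input $w-\tilde w$, such that

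$$
\|y(\tau)\|\le m,\qquad y(T)=0,\qquad p\big(\chi_{(\tau,T)}(w-\tilde w)\big)\ge1/m .
\tag{16}
$$

The value $y(T)$ is a bounded linear function of $y(\tau)$ and the input. Since $D$ and the closed balls of $H$ are weakly compact, $F_{\tau,m}$ is closed.

Suppose that $F_{\tau,m}$ has nonempty interior in $D$. By Lemma 4.1, the interior contains a control $\bar w$ exposed by some $g$. Apply Theorem 3.1 to $g$ with $\varepsilon=1/k$. We obtain $\psi_k$ and $M_k$, and put $\varphi_k=\psi_k/M_k$. Let $w_k$ maximize $\int_0^T\langle\varphi_k,\cdot\rangle_\Gamma dt$ on $D$.

Since $\varphi_k\to g$ in $L_2(\Gamma_T)$, every weak limit point of $(w_k)$ maximizes $\int_0^T\langle g,\cdot\rangle_\Gamma dt$. Thus $w_k\rightharpoonup\bar w$, and $w_k\in F_{\tau,m}$ for large $k$. Let $\tilde w_k$ and $y_k$ be as in (16). Passing to a subsequence, assume that $\tilde w_k\rightharpoonup\tilde w\in D$.

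By (5),

$$
\int_\tau^TM_k\,\langle\varphi_k,w_k-\tilde w_k\rangle_\Gamma\,dt=-(y_k(\tau),\psi_k(\tau))\le m\|\psi_k(\tau)\| .
\tag{17}
$$

Fix $\tau'\in(\tau,T)$. By (4) and the monotonicity of $M_k$,

$$
(\tau'-\tau)\|\psi_k(\tau)\|^2\le C\int_\tau^{\tau'}\|\psi_k\|^2dt\le CM_k(\tau')^2k^{-2}.
$$

The integrand in (17) is nonnegative by (14). We may therefore restrict the integral to $(\tau',T)$, where $M_k\ge M_k(\tau')$. This gives

$$
0\le\int_{\tau'}^T\langle\varphi_k,w_k-\tilde w_k\rangle_\Gamma\,dt\le\frac{Cm}{k\sqrt{\tau'-\tau}} .
$$

In the limit, $\int_{\tau'}^T\langle g,\bar w-\tilde w\rangle_\Gamma dt=0$. By (15), $\tilde w=\bar w$ on $(\tau',T)$, and hence on $(\tau,T)$, as $\tau'$ was arbitrary. But the last inequality in (16) is preserved in the limit. This contradiction shows that $F_{\tau,m}$ is nowhere dense.

*Step 2: the maximum condition with $\nu>0$.* Let $I\subset(0,T)$ be an interval with rational endpoints. Denote by $\mathcal K_{I,m}$ the set of traces on $\Gamma\times I$ of functions with $\|\psi\|_{W(I)}\le m$. It is compact in the norm of $L_2(\Gamma\times I)$. Let $\Pr_U$ be the metric projection onto $U$, and put

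$$
F'_{I,m}=\{w\in D:\ w(t)=\Pr\nolimits_U\varphi(t)\text{ a.e. on }I\text{ for some }\varphi\in\mathcal K_{I,m}\}.
$$

The projection is nonexpansive. So $F'_{I,m}$ consists of the controls whose restrictions to $I$ lie in a fixed norm-compact set, and it is closed.

Take $w\in D$ and distinct $u',u''\in U$. For small $\theta>0$, all the controls

$$
(1-\theta)w+\theta\big(\chi_{E_k}u'+(1-\chi_{E_k})u''\big),\qquad k=1,2,\dots,
$$

lie in a prescribed neighbourhood of $w$. Their restrictions to $I$ converge weakly and stay at a fixed positive distance from the limit. So they cannot all lie in a norm-compact set. Hence $F'_{I,m}$ is nowhere dense.

*Step 3: the maximum condition with $\nu=0$.* Let $(u_i)$ be dense in $U$, and put $u_*=\sum_{i\ge1}2^{-i}u_i\in U$. Let $F''_{I,m}$ be the set of $w\in D$ for which some $\varphi\in\mathcal K_{I,m}$ satisfies

$$
\int_I\langle\varphi,w-\tilde w\rangle_\Gamma\,dt\ge0\ \text{ for all }\tilde w\in D,\qquad\int_I\langle\varphi,w-u_*\rangle_\Gamma\,dt\ge\frac1m .
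\tag{18}
$$

This set is closed because $\mathcal K_{I,m}$ is compact.

For $w\in D$ and $0<\theta<1$, the control $w_\theta=(1-\theta)w+\theta u_*$ is not in $F''_{I,m}$. Indeed, the first condition in (18), written for $w_\theta$ with $\tilde w=w$, gives $\int_I\langle\varphi,w-u_*\rangle_\Gamma dt\le0$. Since $w_\theta-u_*=(1-\theta)(w-u_*)$, the second condition then fails. Letting $\theta\to0$, we see that $F''_{I,m}$ is nowhere dense.

*Step 4: conclusion.* The norm of $L_2(\Gamma_T)$ is lower semicontinuous on the compact metrizable space $D$. Its points of continuity therefore form a dense $G_\delta$ set. Let $D^*$ be the set of those points of continuity that belong to none of the sets $F_{\tau,m}$, $F'_{I,m}$, $F''_{I,m}$. By Baire's theorem, $D^*$ is a dense $G_\delta$ set. Let $w\in D^*$.

To prove (a), extend $y=z-\tilde z$ by zero to $(t_2,T)$ and replace $\tilde w$ by $w$ there. Then $y$ is a solution on $(t_1,T)$ with $f=0$, input $w-\tilde w$ and $y(T)=0$. If $\tilde w$ differed from $w$ on a subset of $(t_1,t_2)$ of positive measure, then (16) would hold for some rational $\tau>t_1$ and some $m$. So $\tilde w=w$, and $y=0$ by Lemma 3.2.

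To prove (b), it suffices to consider intervals $I$ with rational endpoints. If $\nu>0$, then (2) means that $w(t)=\Pr_U(\psi(t)/(2\nu))$, so $w\in F'_{I,m}$ for large $m$. Hence $\nu=0$. Since $w$ lies in no $F''_{I,m}$, we have

$$
\sum_i2^{-i}\int_I\langle\psi,w-u_i\rangle_\Gamma\,dt=\int_I\langle\psi,w-u_*\rangle_\Gamma\,dt\le0 .
$$

By (2), every integrand on the left is nonnegative, so all of them vanish a.e. As $(u_i)$ is dense in $U$, the pair is degenerate.

Property (c) holds because weak convergence and convergence of the norms together imply norm convergence. ∎

Note that the failure depends only on a final piece of the control. Suppose an admissible control agrees with an element of $D^*$ on some interval $(\tau,T)$. By (a), so does every admissible control with the same final state. Whichever of them is optimal, (b) applies to it on $(\tau,T)$.

### 4.3. The Case of a Pointwise Constraint

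**Theorem 4.2.** *Let conditions 1) and 2) hold, and let $U=\{u:|u(x)|\le1\text{ a.e. on }\Gamma\}$.*

*(a) Every $w\in D^*$ satisfies $|w|=1$ a.e. In every nonempty open subset of $\Gamma_T$ it takes each of the values $\pm1$ on a set of positive measure.*

*(b) Every measurable function $\Gamma_T\to\{-1,1\}$ can be changed on a set of arbitrarily small measure so as to belong to $D^*$.*

*(c) For the heat equation ($a_{ij}=\delta_{ij}$, $b_i=c=0$), if $w\in D^*$ satisfies (2) on an interval $I$ with $\nu\ge0$ and an adjoint state $\psi$, then $\nu=0$ and $\psi=0$ in $\Omega\times I$.*

**Proof.** Exposed controls take only the values $\pm1$. By Lemma 4.1 and Theorem 4.1(c), every $w\in D^*$ is a norm limit of them, so $|w|=1$.

For this $U$, a pair is degenerate exactly when $\nu=0$ and $\psi=0$ on $\Gamma\times I$. Suppose $w=1$ a.e. on a nonempty open set. Take a smooth $\psi\ge0$ whose trace is nonzero and supported in that set. Then (2) holds with $\nu=0$, contrary to Theorem 4.1(b). The value $-1$ is treated in the same way. This proves (a).

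Any function with values $\pm1$ is a weak limit of elements of $D^*$, which have the same $L_2$ norm as it. The convergence therefore holds in measure, and (b) follows.

In (c), Theorem 4.1(b) gives $\nu=0$ and $\psi=0$ on $\Gamma\times I$. Take a small ball $B$ centred on $\Gamma$ with $B\cap S\subset\Gamma$, and extend $\psi$ by zero to $B\setminus\Omega$. Both the trace and the boundary term $\sigma\psi$ vanish on $\Gamma\times I$. Hence the extension is a weak solution of $\psi_t+\Delta\psi=0$ in $(\Omega\cup B)\times I$. It is analytic in $x$ and vanishes on $B\setminus\overline\Omega$, so it is zero. ∎

## 5. Applications of the Main Theorem

We now pass from generic controls to generic final states. Let $D_0\subset H$ be nonempty, bounded, closed and convex. Put

$$
A(v,w)=z[v,w](T),\qquad R=A(D_0\times D),\qquad R^*=A(D_0\times D^*).
$$

**Lemma 5.1.** *The map $A$ is continuous from $D_0\times D$ with the weak topology to $H$ with the norm topology. The set $R$ is compact in $H$, and $R^*$ is a dense $G_\delta$ subset of $R$.*

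**Proof.** Let $(v_k,w_k)\rightharpoonup(v,w)$ and put $y_k=z[v_k,w_k]-z[v,w]$. Then $y_k\rightharpoonup0$ in $W(0,T)$, so $y_k\to0$ in $L_2(Q_T)$ and in $L_2(\Gamma_T)$. Test the equation for $y_k$ with $ty_k$. Gårding's inequality gives

$$
T\|y_k(T)\|^2\le C\|y_k\|_{L_2(Q_T)}^2+2T\|w_k-w\|_{L_2(\Gamma_T)}\|y_k\|_{L_2(\Gamma_T)}\to0 .
$$

This proves continuity, and with it the compactness of $R$ and the density of $R^*$. By Theorem 4.1(a),

$$
R\setminus R^*=A\big(D_0\times(D\setminus D^*)\big).
$$

The right-hand side is a countable union of compact sets. ∎

### 5.1. Application in Time-Optimal Control

Suppose that the coefficients of (1) and $f$ do not depend on $t$. Fix $v\in H$ and take $D_0=\{v\}$. Then $R$ is the set of states reachable from $v$ at time $T$. Consider the problem

$$
(P_{TO})\qquad\tilde t\to\min,\quad z[v,\tilde w](\tilde t)=h,\quad\tilde w(t)\in U\text{ for a.e. }t\in(0,\tilde t).
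$$

**Theorem 5.1.** *Let conditions 1)–3) hold with time-independent data. The set $R^*\setminus\{v\}$ is a dense $G_\delta$ subset of $R$. For every $h$ in this set, Problem $(P_{TO})$ has a positive optimal time and a unique optimal control. This control satisfies the maximum condition with a nondegenerate pair on no time interval.*

*If in addition $v=0$, $f=0$ and $0\in U$, then every $w\in D^*$ is itself the time-optimal control for the target $z[0,w](T)$.*

**Proof.** The set $R$ is convex, and it has more than one point by Theorem 4.1(a). So it has no isolated points, and the first assertion follows from Lemma 5.1.

Let $h=z(T)\ne v$, where $z=z[v,w]$ and $w\in D^*$. Let $\tau<T$ be the last time at which $z(\tau)=v$. The control $w(\cdot+\tau)$ reaches $h$ in time $T-\tau$.

Suppose that an admissible $\tilde w$ reaches $h$ in time $\tilde t\le T-\tau$. Then $\tilde t>0$. Shift its trajectory to the interval $(T-\tilde t,T)$ and apply Theorem 4.1(a). The shifted control coincides with $w$ there, and $z(T-\tilde t)=v$. By the choice of $\tau$ we get $\tilde t=T-\tau$. Thus $w(\cdot+\tau)$ is the unique optimal control, and Theorem 4.1(b) applies to it.

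Now let $v=0$, $f=0$, $0\in U$ and $w\in D^*$. If $z(\tau)=0$ for some $\tau\in(0,T]$, comparison with the zero solution gives $w=0$ on $(0,\tau)$. Then (2) holds there with $\nu=1$ and $\psi=0$, contrary to Theorem 4.1(b). Hence $z(T)\ne0$, and the preceding argument applies with $\tau=0$. ∎

For the pointwise constraint and $v=f=0$, combine this with Theorem 4.2(b). A necessary condition for time optimality that is preserved under convergence of controls in measure must then hold for every bang-bang control on $(0,T)$.

### 5.2. Application in Ill-Posed Inverse Problems

We return to time-dependent coefficients and regard $(P)$ as the problem of finding the pair $(v,w)$ from the observation $h\in R$. Its regular Lagrangian is

$$
\|v\|^2+\|w\|^2_{L_2(\Gamma_T)}+(\lambda,A(v,w)-h),\qquad\lambda\in H .
$$

Let $\psi[\lambda]$ be the adjoint state with $\psi[\lambda](T)=-\lambda$. By (5), the minimizer of the Lagrangian on $D_0\times D$ is

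$$
v[\lambda]=\Pr\nolimits_{D_0}\big(\psi[\lambda](0)/2\big),\qquad w[\lambda](t)=\Pr\nolimits_U\big(\psi[\lambda](t)/2\big).
\tag{19}
$$

By the stable sequential Kuhn-Tucker theorem [1, Theorem 4.1], for every $h\in R$ there are $\lambda^k\in H$ such that $(v[\lambda^k],w[\lambda^k])$ converges in norm to the solution of $(P)$. They can be computed from inexact observations by dual regularization. The next theorem describes the solution and these multipliers for a generic observation.

**Theorem 5.2.** *Let conditions 1)–3) hold, and let $h$ belong to the dense $G_\delta$ subset $R^*$ of $R$.*

*(a) Exactly one pair $(v,w)\in H\times D$ satisfies $A(v,w)=h$.*

*(b) If $(v_k,w_k)\in D_0\times D$ and $A(v_k,w_k)\to h$, then $v_k\rightharpoonup v$ in $H$ and $w_k\to w$ in the norm of $L_2(\Gamma_T)$.*

*(c) Let $\lambda^k\in H$ be any sequence with $A(v[\lambda^k],w[\lambda^k])\to h$. Suppose that $0<\nu_k\to\nu<\infty$ and $\nu_k\psi[\lambda^k]\rightharpoonup\psi$ in $W(I)$ for some interval $I$. Then the pair $(\nu,\psi)$ is degenerate.*

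*(d) For any sequence $\lambda^k$ with $A(v[\lambda^k],w[\lambda^k])\to h$, we have $\|\psi[\lambda^k](t)\|\to\infty$ for every $t\in(0,T]$.*

**Proof.** Assertion (a) follows from Theorem 4.1(a), and the pair lies in $D_0\times D^*$.

In (b), every weak limit point of $(v_k,w_k)$ equals $(v,w)$, by Lemma 5.1 and (a). So the whole sequence converges weakly, and Theorem 4.1(c) gives the norm convergence of $w_k$.

In (c), formula (19) shows that $w[\lambda^k]$ satisfies (2) with the pair $(\nu_k,\nu_k\psi[\lambda^k])$. By (b), $w[\lambda^k]\to w$ in norm. By compactness of the trace operator, $\nu_k\psi[\lambda^k]\to\psi$ in $L_2(\Gamma\times I)$. Along a subsequence, both convergences hold in $L_2(\Gamma)$ for a.e. $t\in I$. Passing to the limit, we find that $w$ satisfies (2) on $I$ with the pair $(\nu,\psi)$. This pair is degenerate by Theorem 4.1(b).

Finally, suppose that $\|\psi[\lambda^k](t)\|$ is bounded along a subsequence for some $t>0$. Then a further subsequence of $\psi[\lambda^k]$ converges weakly in $W(0,t)$. This contradicts (c) with $\nu_k=1$, and (d) follows. ∎
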